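# Stability of distributionally robust Kalman filtering: entropy is the only safe criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive Wasserstein and bicausal Kalman filters select, at every step, the nearby model with the largest posterior mean square error. We show that this rule can destabilize the filter. For every radius, there is a moving-average signal on which the error of both filters grows exponentially from every initial covariance, although the reference model is correct and the reported covariance stays bounded. For the Wasserstein filter we find the exact worst growth rate. We then characterize the rules that avoid this failure. A concave increasing criterion gives a stable filter for all detectable systems and all radii if and only if it is a function of the determinant of the posterior covariance. The resulting maximum entropy filter keeps the original ambiguity set and is minimax for the logarithmic loss at each step. Its penalized form converges to a unique steady state for every penalty.

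**Keywords**: Bicausal optimal transport, robust Kalman filtering, filter stability, maximum entropy, Riccati contraction.

## 1 Introduction

The Kalman filter forgets its past errors. For a detectable system with nondegenerate noise, its error dynamics are exponentially stable, even if the noise covariance matrices supplied by the user are wrong. A robust filter should at least retain this property.

Two recursive robust filters are based on optimal transport (OT). Shafieezadeh-Abadeh et al. [11] place a Wasserstein ball around the predicted law of the state and the measurement. Han [5] uses bicausal optimal transport (BCOT) over two time steps, and revises the previous covariance estimate so that errors do not accumulate. Both filters maximize the trace of the posterior covariance over the ball and pass the resulting posterior to the next step. Both papers prove a minimax theorem for a single step. Neither addresses the stability or convergence of the recursion.

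Existing long-time results concern other formulations. For filters based on the Kullback–Leibler and related divergences [9], the contraction method of [3] gives convergence when the tolerance is small enough [14, 15]. Steady states of stagewise filters with separate Wasserstein balls for the process and measurement noises are studied in [6, 7]. Ambiguity over the whole horizon is treated in [8] for the Wasserstein distance and in [1] for the adapted Wasserstein distance, where the filter solves a global optimization problem. The recursions of [5, 11] have a particular difficulty: they transport the inherited error as well as the new noise, so the usual Lyapunov argument does not apply.

We allow any smooth, concave and increasing criterion $\Phi$ in place of the trace. The following results hold for both OT and BCOT.

1. The filter is stable for all detectable systems and all radii **if and only if $\Phi$ is a function of the determinant** (Theorem 3.1).
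2. With $\Phi=\log\det$ and a transport penalty, the covariance recursion converges exponentially to a unique steady state. No condition on the penalty is needed, and every radius is realized by some penalty (Theorem 3.3).
3. With $\Phi=\operatorname{tr}$, the error can diverge from every initialization, for a stable signal and a radius arbitrarily small relative to the noise (Theorem 4.1). The covariance can also oscillate forever (Theorem 4.3).

For OT, the worst growth factor of the mean square error is exactly $1+\varepsilon/q$ per step, where $\varepsilon$ is the transport budget and $q$ is the noise floor (Theorem 4.2).

Several ingredients have earlier sources. The duality between maximum entropy and logarithmic loss is developed in [4]. A log-determinant objective over a Wasserstein ball appears in the static estimator of [10], and [13] uses maximum entropy distributions in robust particle filtering. The OT optimality condition below has the same form as in [10, 11]. Our contraction is measured in the S-divergence studied in [12].

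Section 2 defines the filters. Section 3 states the stability and convergence theorems, and Section 4 gives the counterexamples. Appendix A contains all proofs.

We write $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the positive semi-definite and positive definite matrices, and $\preceq$ for the Loewner order. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $a_+=\max(a,0)$.

## 2 Problem formulation

### 2.1 Kalman filter

The reference model is
$$x_t=Ax_{t-1}+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The noises are centered Gaussian white sequences with covariances $Q\succ0$ and $R\succ0$. They are independent of each other and of the square-integrable initial state. Set
$$B=\begin{pmatrix}A\\ CA\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\ C&I\end{pmatrix},\qquad N=J\operatorname{diag}(Q,R)J^\top .$$
If the previous posterior covariance is $\Sigma$, the predicted covariance of $(x_t,y_t)$ is $V(\Sigma)=B\Sigma B^\top+N$.

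A joint covariance $\bar V\succ0$ determines a gain and a posterior covariance:
$$G=\bar V_{xy}\bar V_{yy}^{-1},\qquad E=(I,\,-G),\qquad \mathcal S(\bar V)=E\bar VE^\top. \tag{2.1}$$
This gain minimizes $E\bar VE^\top$ in the Loewner order. Hence $\mathcal S$ is monotone and matrix concave.

All filters below have the form $\hat x_t=A\hat x_{t-1}+G_t(y_t-CA\hat x_{t-1})$. Their error $e_t=x_t-\hat x_t$ satisfies
$$e_t=F_te_{t-1}+E_t\begin{pmatrix}w_t\\ Cw_t+v_t\end{pmatrix},\qquad F_t=E_tB=(I-G_tC)A. \tag{2.2}$$
A filter is *exponentially stable* if its gains are bounded and $\|F_t\cdots F_{s+1}\|\le M\lambda^{t-s}$ for some $M$, some $\lambda<1$, and all $t>s$. By Minkowski's inequality, its mean square error is then bounded under any noise with bounded second moments, including biased, dependent and non-Gaussian noise.

### 2.2 Distributionally robust framework

The squared Bures–Wasserstein distance is
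$$\mathcal W(X,X')=\operatorname{tr}\big[X+X'-2(X^{1/2}X'X^{1/2})^{1/2}\big].$$
We use the following standard facts; see [2]. The value $\mathcal W(X,X')$ is the minimum of $\mathbb E\|a-a'\|^2$ over random vectors with second-moment matrices $X$ and $X'$. It is jointly convex, and strictly convex in $X'$ when $X\succ0$. If $X,X'\succ0$ and $S\succ0$ solves $SX'S=X$, then $a=Sa'$ is an optimal coupling and
$$\nabla_{X'}\mathcal W=I-S,\qquad \mathcal W(X,X')=\operatorname{tr}[(I-S)X'(I-S)]. \tag{2.3}$$

An alternative model $\xi$ has a joint covariance $\bar V(\xi)$ and a cost $c(\Sigma,\xi)$. We consider two geometries.

- **OT** [11]. Here $\xi=\bar V\in\mathbb S_+^{n+m}$ and $c=\mathcal W(V(\Sigma),\bar V)$.
- **BCOT** [5]. Here $\xi=(\bar\Sigma,\bar Q,\bar R)$ is a triple of positive semi-definite matrices. With $\bar N=J\operatorname{diag}(\bar Q,\bar R)J^\top$ and $H=I+B^\top B$,
$$\bar V=B\bar\Sigma B^\top+\bar N,\qquad c=\mathcal W(H^{1/2}\Sigma H^{1/2},H^{1/2}\bar\Sigma H^{1/2})+\mathcal W(N,\bar N).$$
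This is the bicausal cost computed in [5, Lemma 2.2].

In both geometries,
$$\mathcal W(V(\Sigma),\bar V(\xi))\le c(\Sigma,\xi). \tag{2.4}$$
For BCOT, this follows by taking the product of the optimal couplings of the previous states and of the noises.

A *criterion* is a concave $C^1$ function $\Phi:\mathbb S^n_{++}\to\mathbb R$ with $\nabla\Phi\succ0$. Given $\Sigma=\Sigma_{t-1}\succ0$, the *$\Phi$-filter of radius $\varepsilon>0$* solves
$$\max_\xi\ \Phi(\mathcal S(\bar V(\xi)))\quad\text{subject to}\quad c(\Sigma,\xi)\le\varepsilon. \tag{2.5}$$
It then obtains $G_t$ and $\Sigma_t=\mathcal S(\bar V)$ from (2.1). As in [5], the radius bounds the squared distance. At a singular $\bar V$, the objective means the limit of $\Phi(\mathcal S(\bar V+sI))$ as $s\downarrow0$.

The *penalized entropy filter* with penalty $\gamma>0$ solves instead
$$\max_\xi\ \log\det\mathcal S(\bar V(\xi))-\gamma\,c(\Sigma,\xi). \tag{2.6}$$
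Both are convex optimization problems, and we assume that they are solved exactly.

### 2.3 The least favorable model

Let $q=\lambda_{\min}(N)$. Put $q_*=q$ for OT and $q_*=q(1+\|C\|)^{-8}$ for BCOT. Put $\bar\varepsilon=\varepsilon$ for (2.5) and $\bar\varepsilon=n/\gamma+\operatorname{tr}N$ for (2.6).

**Lemma 2.1.** *Each of (2.5) and (2.6) has a unique maximizer. It is continuous in $\Sigma\succ0$, jointly with $\gamma$ in (2.6), and its cost is at most $\bar\varepsilon$. Let $\bar V,E,F$ be the associated matrices, $\Sigma_+=\mathcal S(\bar V)$, and $W=\nabla\Phi(\Sigma_+)$, with $\Phi=\log\det$ in (2.6). There are matrices $L,\bar N,Y$ such that*
$$\bar V=L\Sigma L^\top+\bar N,\qquad \bar N\succeq q_*I,\qquad \|(L-B)\Sigma^{1/2}\|^2\le\bar\varepsilon, \tag{2.7}$$
$$F=(I-YW)EL,\qquad 0\preceq W^{1/2}YW^{1/2}\prec I. \tag{2.8}$$
*For BCOT, also $\bar R\succeq q_*I$.*

The auxiliary constraint $\bar R\succeq\delta I$ of [5] is therefore redundant when $\delta\le q_*$. With $\Phi=\operatorname{tr}$, our two recursions are Algorithm 1 of [5], for such $\delta$, and Algorithm 3 of [11].

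**Lemma 2.2.** *If $(A,C)$ is detectable, then for every $\Sigma_0\succ0$ the covariances and gains are bounded, and $\Sigma_t\succeq q_*I$ for $t\ge1$. Moreover, $\limsup_t\|\Sigma_t\|$ has a bound that depends only on the system and on an upper bound for the costs incurred.*

Thus a bounded reported covariance is no evidence of stability. By (2.7), the reported covariance evolves through $EL$, while the actual error evolves through $F$. Equation (2.8) describes the difference.

## 3 Stability and convergence

### 3.1 Characterization of stable criteria

**Theorem 3.1.** *Fix $n\ge2$, a criterion $\Phi$, and either geometry.*

*(a) Suppose $\Phi$ is a function of the determinant. For every detectable system, every $\varepsilon>0$ and every $\Sigma_0\succ0$, the $\Phi$-filter satisfies*
$$F_t\Sigma_{t-1}F_t^\top\preceq\Big(1-\frac{q_*}{\|\Sigma_t\|}\Big)\Sigma_t \tag{3.1}$$
*and is exponentially stable. The same holds for the penalized entropy filter with any $\gamma>0$.*

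*(b) Suppose $\Phi$ is not a function of the determinant. For every sufficiently small $\varepsilon>0$, there are an observable system with $n$ states and a fixed point $\Sigma\succ0$ of its covariance recursion at which $F$ has spectral radius greater than one.*

The factor $I-YW$ in (2.8) is a contraction in the norm defined by $W$, whereas $EL$ is controlled in the norms defined by the inverse covariances. The two kinds of norm match when $\nabla\Phi(\Sigma)$ is proportional to $\Sigma^{-1}$. Part (b) shows that any mismatch causes instability in some system. In particular, no fixed weighting of the mean square error is safe.

All criteria in part (a) have the same maximizers in (2.5), so they define a single filter. This filter has a minimax interpretation in which the whole reported posterior is scored.

**Proposition 3.2.** *Let $\Phi=\log\det$. Let $\mathcal P$ contain every law of $(x,y)$ whose second-moment matrix about $B\hat x_{t-1}$ equals $\bar V(\xi)$ for some feasible $\xi$ in (2.5). Then*
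$$\inf_{p}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}[-\log p(x\mid y)]=\tfrac12\log\det(2\pi e\,\Sigma_t),$$
*where $p$ ranges over all conditional densities. The reported posterior, the Gaussian with mean $\hat x_t$ and covariance $\Sigma_t$, attains the infimum. For OT, $\mathcal P$ contains the full Wasserstein ball, including non-Gaussian laws.*

### 3.2 Convergence for every penalty

Let $\mathcal R_\gamma(\Sigma)=\Sigma_+$ be the covariance map of (2.6), and define
$$\mathcal D(X,X')=\log\det\frac{X+X'}2-\frac12\log\det X-\frac12\log\det X'.$$

**Theorem 3.3.** *In either geometry, the following hold.*

*(a) If $0\prec\Sigma,\Sigma'\preceq\beta I$, then*
$$\mathcal D(\mathcal R_\gamma(\Sigma),\mathcal R_\gamma(\Sigma'))\le\Big(\frac{b}{b+q_*}\Big)^2\mathcal D(\Sigma,\Sigma'),\qquad b=\big(\|B\|\sqrt\beta+\sqrt{\bar\varepsilon}\big)^2.$$

*(b) If $(A,C)$ is detectable, then for every $\gamma>0$ the map $\mathcal R_\gamma$ has a unique fixed point $\Sigma_\gamma\succ0$. From every $\Sigma_0\succ0$, the covariances converge exponentially to $\Sigma_\gamma$, and the gains converge to a stabilizing gain $G_\gamma$.*

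*(c) If $(A,C)$ is detectable, then for every $\varepsilon>0$ there is $\gamma>0$ such that $(\Sigma_\gamma,G_\gamma)$ is a steady state of the $\log\det$-filter of radius $\varepsilon$.*

The proof bounds the midpoint concavity gap of the value of (2.6) from both sides. We claim convergence only for the penalized recursion. Stability holds for both forms.

> **Algorithm 1. Maximum entropy robust Kalman filter at time $t$**
>
> **Input:** $A,C,Q,R$; the previous pair $(\hat x_{t-1},\Sigma_{t-1})$; a radius $\varepsilon$ or a penalty $\gamma$.
>
> **Optimization:** Solve (2.5) with $\Phi=\log\det$, or solve (2.6). Let $\bar V$ be the resulting joint covariance.
>
> **Output:** $\hat x_t=A\hat x_{t-1}+\bar V_{xy}\bar V_{yy}^{-1}(y_t-CA\hat x_{t-1})$ and $\Sigma_t=\mathcal S(\bar V)$.

## 4 Examples

### 4.1 Divergence on a moving-average signal

For the trace criterion, Theorem 3.1(b) can be strengthened considerably. Let $\zeta_{i,t}$ and $v_t$ be independent standard normal variables. For parameters $d\ge1$, $\ell>0$ and $k\ge0$, define the state $x_t=\operatorname{diag}(d^5,d,1,1)z_t$ by
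$$
\begin{aligned}
z_{1,t}&=\ell z_{2,t-1}+d^{-5}\zeta_{1,t}+kd^{-1}\zeta_{2,t}, & z_{2,t}&=d\,\zeta_{2,t},\\
z_{3,t}&=z_{4,t-1}+\zeta_{3,t}, & z_{4,t}&=\zeta_{4,t},\\
y_t&=z_{1,t}+z_{2,t}+z_{3,t}+v_t .
\end{aligned}\tag{4.1}
$$
Here $A^2=0$, so even the estimate $\hat x_t=0$ has bounded error. When $k=0$, we have $Q=\operatorname{diag}(1,d^4,1,1)$, $R=1$ and $\|C\|\le2$. The *two-state version* of (4.1) omits $z_3$ and $z_4$.

**Theorem 4.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $\varepsilon>0$, there is a system with $n=4$, $m=1$, $A^2=0$, $Q\succeq I$, $R\ge1$ and $\|C\|\le2$ on which both trace filters of radius $\varepsilon$ satisfy*
$$\liminf_{t\to\infty}\big(\mathbb E\|e_t\|^2\big)^{1/t}\ge1+\frac{\min(\varepsilon,\varepsilon_0)}{100}\qquad\text{for every }\Sigma_0\succ0.$$
*This holds under the reference model, and also when the true noise covariances are any other positive definite matrices.*

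The example exploits the different scales of the state coordinates. The first coordinate dominates the trace, so the least favorable model removes part of its contribution to the measurement. The filter then treats $y_t$ as a clean observation of $z_{2,t}$ and uses a gain close to one. The actual measurement still contains $\ell z_{2,t-1}$, so the previous error returns with a factor close to $-\ell$.

### 4.2 Sharp growth rate and oscillation

**Theorem 4.2.** *(a) For every criterion and every detectable system, under the reference model,*
$$\limsup_{t\to\infty}\big(\mathbb E\|e_t\|^2\big)^{1/t}\le1+\varepsilon/q_*. \tag{4.2}$$
*The filter is exponentially stable if $2\|B\|\sqrt{\varepsilon\sup_t\|\Sigma_t\|}<q_*$.*

*(b) Fix $\varepsilon,q>0$. For the OT trace filter, the supremum of the left side of (4.2) over all $\Sigma_0\succ0$ and all detectable systems with $N\succeq qI$ equals $1+\varepsilon/q$. Systems with $n=2$, $m=1$ and $A^2=0$ suffice.*

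For the BCOT trace filter, Theorems 4.1 and 4.2(a) give a worst growth factor of $1+\Theta(\varepsilon)$ as $\varepsilon\downarrow0$, over detectable systems with $Q\succeq I$, $R\succeq I$ and $\|C\|\le2$.

**Theorem 4.3.** *In either geometry and for every $\varepsilon>0$, there is a system with $A^2=0$ for which the covariance of the trace filter fails to converge from a nonempty open set of initial covariances.*

## A Proofs of results

### A.1 Proof of Lemma 2.1

**Existence and uniqueness.** The extended function $\Phi\circ\mathcal S$ is concave, nondecreasing and upper semicontinuous. The cost is strictly convex in $\xi$ and grows linearly at infinity. Hence both problems have maximizers, and that of (2.6) is unique.

In (2.5), no point of cost below $\varepsilon$ is optimal. Indeed, both geometries allow adding $sN$ to $\bar V$, and this strictly increases the objective. The midpoint of two distinct maximizers would be optimal with cost below $\varepsilon$, so the maximizer is unique.

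**Optimality conditions.** If $X\succ0$ and $X'$ is singular, comparison of eigenvalues gives
$$\mathcal W(X,X'+sX)\le\mathcal W(X,X')+s\operatorname{tr}X-2\lambda_{\min}(X)\sqrt s .$$
Suppose that $\bar V$ (for OT), or $\bar\Sigma$ or $\bar N$ (for BCOT), is singular. Adding a small multiple of its reference value lowers the cost without lowering the objective. The maximizer is therefore an interior point.

The gradient of $\Phi\circ\mathcal S$ is $\Gamma=E^\top WE$. In (2.5), the reference model is a Slater point, and the multiplier is positive because $\operatorname{tr}[\Gamma N]>0$. Let $\theta$ be the reciprocal of the multiplier, with $\theta=1/\gamma$ in (2.6). By (2.3), the OT optimality condition is
$$S=I-\theta\Gamma\succ0,\qquad V(\Sigma)=S\bar VS. \tag{A.1}$$
The BCOT conditions are
$$S=I-\theta H^{-1/2}B^\top\Gamma BH^{-1/2}\succ0,\qquad \bar\Sigma=T\Sigma T^\top,\qquad T=H^{-1/2}S^{-1}H^{1/2}, \tag{A.2}$$
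$$S_N\succ0,\qquad N=S_N\bar NS_N,\qquad J^\top(I-S_N-\theta\Gamma)J\ \text{has zero diagonal blocks}. \tag{A.3}$$
Conversely, by concavity, an interior point satisfying these conditions solves (2.5) with $\varepsilon$ equal to its cost.

**The OT representation.** Take $L=S^{-1}B$, $\bar N=S^{-1}NS^{-1}$ and $Y=\theta EE^\top$. Since $S\preceq I$, we have $\bar N\succeq qS^{-2}\succeq qI$. Also,
$$c=\operatorname{tr}[(S^{-1}-I)V(\Sigma)(S^{-1}-I)]\ge\|(L-B)\Sigma^{1/2}\|_F^2,$$
and $F=ESL=(I-YW)EL$.

**The BCOT representation.** Take $L=BT$ and $Y=\theta EBH^{-1}B^\top E^\top$. Since $H\succeq B^\top B$,
$$c\ge\|H^{1/2}(T-I)\Sigma^{1/2}\|_F^2\ge\|(L-B)\Sigma^{1/2}\|_F^2 .$$
From $T^{-1}=I-\theta H^{-1}B^\top\Gamma B$ we obtain $F=EBT^{-1}T=(I-YW)EL$.

In both geometries, $W^{1/2}YW^{1/2}$ has the same nonzero eigenvalues as $I-S$. This proves (2.8).

For the BCOT noise floor, set $j=1+\|C\|$, so that $\|J\|,\|J^{-1}\|\le j$. Let $\bar D=\operatorname{diag}(\bar Q,\bar R)$ and $\tilde S=J^\top S_NJ$. Then $\tilde S\bar D\tilde S=J^\top NJ\succeq qj^{-2}I$, and therefore
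$$(\bar D^{1/2}\tilde S\bar D^{1/2})^2\succeq qj^{-2}\bar D.$$
Operator monotonicity of the square root gives $\tilde S\succeq\sqrt q\,j^{-1}\bar D^{-1/2}$. By (A.3), both diagonal blocks of $\tilde S$ are at most $j^2I$. Since $\bar D$ is block diagonal, $\bar D\succeq qj^{-6}I$, and so $\bar N\succeq qj^{-8}I$.

**The cost in (2.6).** Here $\operatorname{tr}[\Gamma\bar V]=n$ and $(I-S)^2\preceq I-S$. For OT, (2.3) gives $c\le n\theta$. For BCOT, the same argument bounds the first cost term by $\theta\operatorname{tr}[\Gamma B\bar\Sigma B^\top]$. By (A.3), the second term satisfies
$$\operatorname{tr}[N+\bar N-2S_N\bar N]\le\operatorname{tr}N+\operatorname{tr}[(I-S_N)\bar N]=\operatorname{tr}N+\theta\operatorname{tr}[\Gamma\bar N].$$
Thus $c\le\bar\varepsilon$, which completes (2.7).

**Continuity.** Along a convergent sequence of parameters, the maximizers are bounded and satisfy $\bar V\succeq q_*I$. Every limit point is optimal. For (2.6), pass to the limit against a fixed competitor. For (2.5), use convex combinations of a competitor with the reference model, which are strictly feasible. Uniqueness now gives continuity. ∎

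### A.2 Proof of Lemma 2.2

Detectability of $(A,C)$ implies that of $(A,CA)$. Choose $E^\circ=(I,-G^\circ)$ so that $F^\circ=E^\circ B$ has spectral radius below one. Choose $s>0$ so that $\sqrt{1+s}\,F^\circ$ does too.

If the cost is at most $c_0$, then (2.4) and Young's inequality give $\bar V\preceq(1+s)V(\Sigma)+(1+s^{-1})c_0I$. Hence
$$\Sigma_+\preceq E^\circ\bar VE^{\circ\top}\preceq(1+s)F^\circ\Sigma F^{\circ\top}+E^\circ\big[(1+s)N+(1+s^{-1})c_0I\big]E^{\circ\top}.$$
Iteration proves the upper bounds. By (2.7), $\Sigma_+\succeq q_*(I+GG^\top)$, which gives the lower bound and bounds the gains. ∎

### A.3 Proof of Theorem 3.1

**Part (a).** Since $\Phi$ is constant on the level sets of the determinant, $W$ is a positive multiple of $\Sigma_+^{-1}$. By (2.8),
$$\Sigma_+^{-1/2}F\Sigma^{1/2}=(I-W^{1/2}YW^{1/2})\,\big(\Sigma_+^{-1/2}EL\Sigma^{1/2}\big).$$
The first factor has norm at most one. By (2.7), $EL\Sigma L^\top E^\top\preceq\Sigma_+-q_*I$, so the squared norm of the second is at most $1-q_*/\|\Sigma_+\|$. This proves (3.1). Products of the matrices $\Sigma_t^{-1/2}F_t\Sigma_{t-1}^{1/2}$ telescope, and Lemma 2.2 gives exponential stability.

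**Part (b): an unstable direction.** The level sets of the determinant in $\mathbb S^n_{++}$ are connected. Hence there is $\Sigma\succ0$ for which $W=\nabla\Phi(\Sigma)$ is not proportional to $\Sigma^{-1}$. Fix this $\Sigma$ and define
$$\mathcal M(Y)=YW\Sigma+\Sigma WY .$$
Choose $g\in\mathbb R^n$ such that $g$ and $h=\Sigma Wg$ are linearly independent. Then $\mathcal M(gg^\top)=gh^\top+hg^\top$ has a negative eigenvalue. After multiplying $g$ by a large constant,
$$\mathcal M(Y_0)\ \text{has a negative eigenvalue, where }Y_0=I+gg^\top. \tag{A.4}$$
In each geometry, we prescribe a least favorable model with posterior covariance $\Sigma$ and then construct a reference system that produces it.

**Part (b): OT.** Take $m=1$. For $s>0$, let
$$\bar V_s=\begin{pmatrix}\Sigma+sgg^\top&sg\\ sg^\top&s\end{pmatrix}.$$
Its gain is $g$ and its posterior covariance is $\Sigma$. Put $E=(I,-g)$ and $\Gamma=E^\top WE$. For small $\theta>0$, put $S=I-\theta\Gamma\succ0$ and $V_s=S\bar V_sS$. By (A.1), $\bar V_s$ is the maximizer for the reference covariance $V_s$ and the radius
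$$\varepsilon=\theta^2\operatorname{tr}[E^\top W\Sigma WE].$$
This radius is independent of $s$ and takes all sufficiently small positive values. The matrix
$$X:=EV_sE^\top=(I-\theta Y_0W)\Sigma(I-\theta WY_0)=\Sigma-\theta\mathcal M(Y_0)+O(\theta^2)$$
is also independent of $s$. By (A.4), $X\not\preceq\Sigma$ for small $\theta$. Fix such a $\theta$.

Set $P=(V_s)_{xx}$, $C=(V_s)_{yx}P^{-1}$ and $R=\det V_s/\det P$, so that $V_s=J\operatorname{diag}(P,R)J^\top$. As $s\downarrow0$,
$$P\to(I-\theta W)\Sigma(I-\theta W)\succ0,\qquad C\to\theta g^\top W(I-\theta W)^{-1}\ne0,\qquad R\to0.$$
We have $(I-gC)P(I-gC)^\top=X-Rgg^\top$. For small $s$, the matrix $Z=\Sigma^{-1/2}(I-gC)P^{1/2}$ therefore has norm greater than one. Choose $a\in(\|Z\|^{-1},1)$ and set
$$A=a\|Z\|^{-1}P^{1/2}Z^\top\Sigma^{-1/2}.$$
Then $A\Sigma A^\top\prec P$. Moreover, $(I-gC)A$ is similar to $aZZ^\top/\|Z\|$, whose spectral radius is $a\|Z\|>1$.

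Both properties are open in $A$. Since $C\ne0$, a small perturbation of $A$ makes $(A,C)$ observable. Finally set $Q=P-A\Sigma A^\top\succ0$. Then $V(\Sigma)=V_s$, so $\Sigma$ is the required fixed point.

**Part (b): BCOT.** Take $m=n$. Choose a positive multiple $Y_1$ of $Y_0$ with $Y_1^{-1}\succ2I$, and set $C=(Y_1^{-1}-2I)^{1/2}$. This matrix is invertible, so $(A,C)$ is observable for every $A$. For small $\theta>0$, let
$$\bar Q=\theta^2I,\qquad \bar R=\theta^{-2}I,\qquad \bar P=(\Sigma^{-1}-\theta^2C^\top C)^{-1}.$$
The joint covariance $J\operatorname{diag}(\bar P,\bar R)J^\top$ has posterior covariance $\Sigma$ and gain $G=\theta^2\Sigma C^\top$. The associated $\Gamma=E^\top WE$ is smooth at $\theta=0$ and does not involve $A$.

We first construct $A$ and $\bar\Sigma$. Define
$$U=(\bar P-\bar Q)^{1/2}\Sigma^{-1/2}=I+O(\theta^2),\qquad \Omega=\tfrac12(Y_1W-\Sigma WY_1\Sigma^{-1}).$$
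Since $\Omega\Sigma$ is antisymmetric, $e^{\theta\Omega}\Sigma e^{\theta\Omega^\top}=\Sigma$. Regard $B$ and $H$ as functions of $A$, and consider the equation
$$A=Ue^{\theta\Omega}\big(I-\theta H^{-1}B^\top\Gamma B\big). \tag{A.5}$$
At $\theta=0$ it reads $A=I$. The implicit function theorem gives a smooth solution for small $\theta$. Let $T^{-1}$ be the last factor in (A.5), and set $\bar\Sigma=T\Sigma T^\top$. Then (A.2) holds, and $A\bar\Sigma A^\top+\bar Q=\bar P$.

At $\theta=0$, we have $H^{-1}=Y_1$ and $B^\top\Gamma B=W$. Consequently,
$$F=(I-GC)A=I-\tfrac\theta2\mathcal M(Y_1)\Sigma^{-1}+O(\theta^2).$$
By (A.4), the limit of $(F-I)/\theta$ has a positive eigenvalue. Thus $F$ has an eigenvalue with real part greater than one for all small $\theta>0$.

It remains to find $Q,R$ satisfying (A.3). For $Z\in\mathbb R^{n\times n}$, set
$$S_N=I-\theta\Gamma-J^{-\top}\begin{pmatrix}0&Z\\ Z^\top&0\end{pmatrix}J^{-1},\qquad K=J^{-1}S_NJ.$$
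The last condition in (A.3) holds for every $Z$. Also, $S_N\bar NS_N=JK\bar DK^\top J^\top$, where $\bar D=\operatorname{diag}(\bar Q,\bar R)$. The matrix $K\bar DK^\top$ is block diagonal exactly when
$$\theta^4K_{11}K_{21}^\top+K_{12}K_{22}^\top=0. \tag{A.6}$$
At $\theta=0$, the left side is $-Z(I+CZ)^\top$, whose derivative at $Z=0$ is invertible. Hence (A.6) has a smooth solution with $Z(0)=0$. For small $\theta$, we have $S_N\succ0$. Defining $\operatorname{diag}(Q,R)=K\bar DK^\top\succ0$ gives (A.3).

Thus $\Sigma$ is a fixed point for the radius $\varepsilon(\theta)=c(\Sigma,(\bar\Sigma,\bar Q,\bar R))$, which is continuous in $\theta>0$. The first cost term is positive and $O(\theta^2)$.

For the second term, note that the second block column of $\Gamma J$ is $-E^\top WG=O(\theta^2)$. Hence $K_{12}=-Z+O(\theta^3)$, and (A.6) gives $Z=O(\theta^3)$. The two block columns of $I-K$ are therefore $O(\theta)$ and $O(\theta^3)$, so
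$$\mathcal W(N,\bar N)=\|J(I-K)\bar D^{1/2}\|_F^2=O(\theta^4).$$
It follows that $\varepsilon(\theta)$ takes all sufficiently small positive values. ∎

### A.4 Proof of Proposition 3.2

Let $\bar V_*$ be optimal and $\Gamma=E^\top\Sigma_t^{-1}E$. First-order optimality gives $\operatorname{tr}[\Gamma\bar V(\xi)]\le\operatorname{tr}[\Gamma\bar V_*]=n$ for every feasible $\xi$. Under any law in $\mathcal P$, the expected loss of the reported posterior is therefore
$$\tfrac12\log\det(2\pi\Sigma_t)+\tfrac12\operatorname{tr}[\Gamma\bar V(\xi)]\le\tfrac12\log\det(2\pi e\,\Sigma_t).$$
Under the Gaussian law with mean $B\hat x_{t-1}$ and covariance $\bar V_*$, the reported posterior is the true conditional density. By Gibbs' inequality, no density has smaller expected loss under this law. The last assertion follows from the second-moment characterization of $\mathcal W$. ∎

### A.5 Proof of Theorem 3.3

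**Part (a).** Denote the two inputs by $\Sigma^0,\Sigma^1$ and their midpoint by $\Sigma$. Let $f$ be the optimal value of (2.6), and put
$$\mathcal G=f(\Sigma)-\tfrac12f(\Sigma^0)-\tfrac12f(\Sigma^1).$$
Use the average of the two endpoint maximizers as a competitor at $\Sigma$. Concavity of $\mathcal S$ and joint convexity of $c$ give
$$\mathcal G\ge\mathcal D(\mathcal R_\gamma(\Sigma^0),\mathcal R_\gamma(\Sigma^1)). \tag{A.7}$$

For an upper bound, take the matrices of Section A.1 at the midpoint and apply the same transport map at both endpoints. The competitors are $S^{-1}V(\Sigma^i)S^{-1}$ for OT and $(T\Sigma^iT^\top,\bar Q,\bar R)$ for BCOT. Their joint covariances are
$$U^i=L\Sigma^iL^\top+\bar N,\qquad \tfrac12(U^0+U^1)=\bar V.$$
The cost of a fixed linear transport map is affine in the input covariance. Hence the average cost of these competitors is at most the cost of the midpoint maximizer. Since $\log\det\mathcal S(U)=\log\det U-\log\det U_{yy}$,
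$$\mathcal G\le\mathcal D(U^0,U^1)-\mathcal D(U^0_{yy},U^1_{yy})\le\mathcal D(U^0,U^1). \tag{A.8}$$

Let $\Delta=\frac12\Sigma^{-1/2}(\Sigma^1-\Sigma^0)\Sigma^{-1/2}$ and $Z=\bar V^{-1/2}L\Sigma^{1/2}$. Then
$$\mathcal D(\Sigma^0,\Sigma^1)=-\tfrac12\log\det(I-\Delta^2),\qquad \mathcal D(U^0,U^1)=-\tfrac12\log\det\big(I-(Z\Delta Z^\top)^2\big).$$
By (2.7), $L\Sigma L^\top\preceq bI\preceq(b/q_*)\bar N$. Thus $\|Z\|^2\le\kappa:=b/(b+q_*)$. Each singular value of $Z\Delta Z^\top$ is at most $\kappa$ times the corresponding singular value of $\Delta$. Convexity gives $-\log(1-\kappa^2s)\le-\kappa^2\log(1-s)$ for $0\le s<1$. Hence $\mathcal D(U^0,U^1)\le\kappa^2\mathcal D(\Sigma^0,\Sigma^1)$. Together with (A.7) and (A.8), this proves (a).

**Part (b).** By Lemma 2.2, each orbit satisfies $\Sigma_t\preceq\beta I$ for some $\beta$. On this set, the formula above gives $\mathcal D(X,X')\ge\|X-X'\|_F^2/(8\beta^2)$. Applying (a) to consecutive iterates shows that $\|\Sigma_{t+1}-\Sigma_t\|_F$ decays exponentially. The limit is at least $q_*I$, and it is a fixed point by continuity. Part (a) excludes a second fixed point. The gains converge by Lemma 2.1. Their limit is stabilizing by Theorem 3.1(a), applied to the constant orbit.

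**Part (c).** Let $\xi_\gamma$ be the maximizer at $\Sigma_\gamma$, with cost $c_\gamma$. When $\gamma$ is bounded away from zero, Lemma 2.2 confines $\Sigma_\gamma$ to a compact subset of $\mathbb S^n_{++}$. Continuity of the maximizer and uniqueness of the fixed point then show that $c_\gamma$ is continuous in $\gamma$.

For $\gamma\ge1$, we have $\Sigma_\gamma\preceq\beta I$ with a common $\beta$. Comparison with the reference model gives $\gamma c_\gamma\le n\log(\beta/q)$. Thus $c_\gamma\to0$ as $\gamma\to\infty$.

Suppose that $c_\gamma$ stays bounded along a sequence $\gamma\downarrow0$. By Lemma 2.2, $\Sigma_\gamma$ and hence $\xi_\gamma$ stay bounded. Replacing $\xi_\gamma$ by $2\xi_\gamma$ increases the log-determinant by $n\log2$, while the penalty changes by $O(\gamma)$. This contradicts optimality. Therefore $c_\gamma\to\infty$ as $\gamma\downarrow0$.

Some $\gamma$ thus satisfies $c_\gamma=\varepsilon$, and $\xi_\gamma$ then also solves (2.5). ∎

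### A.6 Proof of Theorem 4.1

Write $\rho=\sqrt\varepsilon$. For scalar random variables, $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L^2$. Multiplying $(Q,R,\Sigma_0,\varepsilon)$ by a common positive constant leaves the gains of a trace filter unchanged. It therefore suffices to treat small $\varepsilon$.

Steps 1 and 2 hold for all parameters in (4.1) and will be used again.

**Step 1: reduction to one coordinate.** Changing the sign of $x_{4,t}$ preserves the feasible set and the objective. By uniqueness, this coordinate is uncorrelated with the other coordinates and with the measurement in the least favorable model. Thus the fourth row of $F$ vanishes. After one step, every orbit satisfies
$$\Sigma_{24}=0,\qquad \Sigma_{44}\le(1+\rho)^2. \tag{A.9}$$
Only the second and fourth columns of $F$ can be nonzero. Hence the $(2,2)$ entry of $F_t\cdots F_{s+1}$ is the product of the $(2,2)$ entries. The contribution of the noise at time $s$ to (2.2) gives
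$$\mathbb E\|e_t\|^2\ge\lambda_{\min}(N')\prod_{i=s+1}^t(F_i)_{22}^2, \tag{A.10}$$
where $N'\succ0$ is the true covariance of $(w_t,Cw_t+v_t)$. This also holds in the two-state version.

Assume (A.9), and put $u=\sqrt{\Sigma_{22}}/d$. In the reference model, write the centered previous value of $z_2$ as $u\eta$, with $\eta$ standard normal. The centered current variables are
$$z_1=\ell u\eta+d^{-5}\zeta_1+kd^{-1}\zeta_2,\qquad z_2=d\zeta_2,\qquad y=z_1+z_2+\nu.$$
Here $\eta,\zeta_1,\zeta_2,\nu$ are independent and $|\nu|^2=2+\Sigma_{44}$. In the two-state version, $|\nu|=1$.

The coupling behind (2.4) realizes the least favorable model with
$$|\bar z_1-z_1|\le\rho d^{-5},\qquad |\bar z_2-z_2|\le\rho/d,\qquad |\bar y-y|\le\rho.$$
The next value of $u$ and the relevant entry of $F$ are
$$u_{\rm new}=\operatorname{dist}(\bar z_2,\mathbb R\bar y),\qquad F_{22}=-\ell g,\qquad g=\langle\bar z_2,\bar y\rangle/|\bar y|^2.$$

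**Step 2: a competitor.** In the four-state version, put $r=\rho/\sqrt3$. For $0\le r'\le r$, subtract $r'\eta$ from the previous fourth coordinate. Since $H_{44}=3$, this alternative is feasible for BCOT, and hence for OT. It leaves $z_1$ unchanged and replaces $y$ by $y^\circ=y-r'\eta$. For OT in the two-state version, put $r=\rho$ and change $y$ directly in the same way.

The objective at the optimum is $d^{10}\operatorname{dist}(\bar z_1,\mathbb R\bar y)^2+O(d^4)$. At the competitor, it is at least $d^{10}\operatorname{dist}(z_1,\mathbb Ry^\circ)^2$. Using $|\bar z_1-z_1|\le\rho d^{-5}$, we obtain
$$\frac{\langle z_1,\bar y\rangle^2}{|\bar y|^2}\le\frac{\langle z_1,y^\circ\rangle^2}{|y^\circ|^2}+O\big((1+|z_1|)d^{-5}\big). \tag{A.11}$$
The implicit constant depends only on an upper bound for $\rho$.

**Step 3: an absorbing region.** Choose
$$k=0,\qquad d=100/\varepsilon,\qquad \ell=1+1/d .$$
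All estimates below are uniform in $\Sigma$ as $\rho\downarrow0$. We have $q_*\ge3^{-10}$, so after one step $u\ge3^{-5}/d$.

Take $r'=\min(r,\ell u)$ and $p=(\ell u-r)_+$. Replacing $z_1$ by $\ell u\eta$ in (A.11) changes each side by $O((1+u)d^{-5})$. Division by $\ell^2u^2$ gives
$$\frac{\langle\eta,\bar y\rangle^2}{|\bar y|^2}\le\frac{p^2}{p^2+d^2}+O(d^{-3}).$$
Let $\bar y_\perp$ be the component of $\bar y$ orthogonal to $\eta$ and $\zeta_2$. Then $|\bar y_\perp|\le\sqrt3+o(1)$ and $|\bar y|\ge d-\rho$. Therefore
$$\operatorname{dist}(z_2,\mathbb R\bar y)^2=d^2\,\frac{\langle\eta,\bar y\rangle^2+|\bar y_\perp|^2}{|\bar y|^2}\le\frac{d^2p^2}{d^2+p^2}+3+o(1).$$
Replacing $z_2$ by $\bar z_2$ adds at most $2\rho+\rho^2/d^2$.

For small $\rho$, we have $p\le\ell a$, where $a=(u-\rho/2)_+$. An elementary maximization gives
$$\sup_{a\ge0}\Big[\frac{d^2\ell^2a^2}{d^2+\ell^2a^2}-a^2\Big]=\frac{d^2(\ell-1)^2}{\ell^2}\le1 .$$
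Consequently, for all sufficiently small $\rho$,
$$u_{\rm new}\le\sqrt{(u-\rho/2)_+^2+5}.$$
The right side is nondecreasing in $u$. Its unique fixed point is $5/\rho+\rho/4$, and beyond this point it lies below the identity. Hence every orbit eventually satisfies $\ell u\le6/\rho$.

**Step 4: divergence in this region.** The variable $y-z_2$ is orthogonal to $z_2$, and $|y-z_2|^2\le36/\rho^2+4$. Thus
$$1-g=\frac{\langle\bar y-\bar z_2,\bar y\rangle}{|\bar y|^2}\le\frac{36/\rho^2+O(\rho d)}{(d-\rho)^2}=\frac{0.36+O(\rho)}d.$$
For small $\rho$, this gives $|F_{22}|=\ell g\ge1+1/(2d)$ at all sufficiently late times. Since $(1+1/(2d))^2\ge1+\varepsilon/100$, the theorem follows from (A.10). ∎

### A.7 Proofs of Theorems 4.2 and 4.3

We first identify the limiting recursion of (4.1).

**Lemma A.1.** *Consider the trace filter either for OT in the two-state version, with $r=\rho$, or for BCOT in the four-state version under (A.9), with $r=\rho/\sqrt3$. Fix $\rho,\ell,k$ and let $d\to\infty$. Uniformly for $u$ in compact subsets of $\{u>0:\ell^2u^2+k\ge\ell ur\}$,*
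$$u_{\rm new}^2=(\ell u-r)^2+|\nu|^2+o(1),\qquad F_{22}=-\ell+o(1).$$
*In the BCOT case, also $(\Sigma_+)_{44}=1+o(1)$.*

*Proof.* Take $r'=r$ in (A.11), and put $\Delta=\bar y-y$. Both $|\bar y|/d$ and $|y^\circ|/d$ tend to one. Multiplication by $d^2$ gives
$$\big(\ell^2u^2+k+\ell u\langle\eta,\Delta\rangle\big)^2\le(\ell^2u^2+k-\ell ur)^2+o(1).$$
Hence $\langle\eta,\Delta\rangle\le-r+o(1)$. For OT, $|\Delta|\le r$, so $\Delta=-r\eta+o(1)$ in $L^2$.

For BCOT, let $\Delta'$ be the displacement of the previous state and $\Delta''$ that of the noise vector $(w,Cw+v)$. Under the product coupling, $\Delta''$ is independent of $\eta$, and
$$\mathbb E\|\Delta'\|^2+\mathbb E\|A\Delta'\|^2+|CA\Delta'|^2+\mathbb E\|\Delta''\|^2\le3r^2.$$
We have $(A\Delta')_3=\Delta'_4$ and $CA\Delta'=\Delta'_4+\ell\Delta'_2/d=\Delta'_4+o(1)$. Therefore
$$3|\Delta'_4|^2+\mathbb E\|\Delta''\|^2\le3r^2+o(1),\qquad \langle\eta,\Delta'_4\rangle\le-r+o(1).$$
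These inequalities force $\Delta'_4=-r\eta+o(1)$ and $\Delta''=o(1)$. Thus again $\Delta=-r\eta+o(1)$, and $(\Sigma_+)_{44}\to1$.

In both cases,
$$\bar y-\bar z_2=(\ell u-r)\eta+\nu+o(1),\qquad \bar y/|\bar y|=\zeta_2+o(1).$$
The claims follow from $u_{\rm new}=\operatorname{dist}(\bar y-\bar z_2,\mathbb R\bar y)$ and $1-g=\langle\bar y-\bar z_2,\bar y\rangle/|\bar y|^2$. ∎

**Proof of Theorem 4.2(a).** For $p\in\mathbb R^{n+m}$, (2.7) and the Cauchy–Schwarz inequality give
$$\|\Sigma^{1/2}B^\top p\|^2\le\big(\|\Sigma^{1/2}L^\top p\|+\sqrt\varepsilon\|p\|\big)^2\le(1+\varepsilon/q_*)\,p^\top\bar Vp.$$
Taking $p$ in the range of $E^\top$ yields $F\Sigma F^\top\preceq(1+\varepsilon/q_*)\Sigma_+$. Iteration, Lemma 2.2 and (2.2) prove (4.2).

If $\Sigma\preceq\beta I$, then (2.7) also gives
$$\|\Sigma^{1/2}L^\top p\|^2\ge\|\Sigma^{1/2}B^\top p\|^2-2\|B\|\sqrt{\varepsilon\beta}\,\|p\|^2.$$
Hence $\Sigma_+\succeq F\Sigma F^\top+(q_*-2\|B\|\sqrt{\varepsilon\beta})EE^\top$. When the coefficient is positive, stability follows as in Theorem 3.1(a). ∎

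**Proof of Theorem 4.2(b).** Use the two-state version with $k=0$ and a radius $\rho^2<\varepsilon/q$. Choose $\ell$ with $\max(1,\rho)<\ell<\sqrt{1+\rho^2}$. On the interval
$$\mathcal I=\big[\rho/\ell,\ \sqrt{1+\rho^{-2}}\,\big],$$
Lemma A.1 applies, and the limiting map $\varphi(u)=\sqrt{(\ell u-\rho)^2+1}$ is increasing. Its minimum is $1>\rho/\ell$. At the right endpoint, $\ell u-\rho<1/\rho$. Thus $\varphi(\mathcal I)$ lies in the interior of $\mathcal I$.

For large $d$, the condition $u\in\mathcal I$ is therefore invariant, and $F_{22}=-\ell+o(1)$ uniformly along such orbits. By (A.10), the growth factor is at least $\ell^2-o(1)$.

Also $\lambda_{\min}(N)\ge(1+\|C\|)^{-2}\to1$. Multiply the covariances and the radius by $\varepsilon/\rho^2>q$. For large $d$, the new system has radius $\varepsilon$ and satisfies $N\succeq qI$. Finally let $\ell^2\uparrow1+\rho^2$ and $\rho^2\uparrow\varepsilon/q$. ∎

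**Proof of Theorem 4.3.** Use the two cases of Lemma A.1, with $h=1$ for OT and $h=\sqrt3$ for BCOT. By scaling, we may choose the radius so that $r=10h/3$. Take $\ell=2$ and $k=r^2$. Then Lemma A.1 applies to every $u>0$, and with $|\nu|=h$ the limiting map is
$$\varphi(u)=\sqrt{(2u-10h/3)^2+h^2}.$$
It is $2$-Lipschitz, exchanges $h$ and $5h/3$, and satisfies $\varphi'(5h/3)=0$. For small $a>0$, the intervals
$$\mathcal I_0=[h-a,\,h+a],\qquad \mathcal I_1=[5h/3-3a,\,5h/3+3a]$$
are disjoint, and $\varphi$ maps each into the interior of the other.

Let $\mathcal O_i$ be the set of covariances whose $u$ lies in the interior of $\mathcal I_i$. For BCOT, require in addition that $\Sigma_{24}=0$ and $|\Sigma_{44}-1|<a'$, where $a'>0$ is small enough. By Lemma A.1, for large $d$ the recursion maps $\mathcal O_0$ into $\mathcal O_1$ and $\mathcal O_1$ into $\mathcal O_0$. Orbits that enter these sets do not converge.

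The covariance map is continuous, and for BCOT its image always satisfies $\Sigma_{24}=0$. The preimage of $\mathcal O_1$ is therefore open in $\mathbb S^n_{++}$. It contains $\mathcal O_0$, so it is nonempty. ∎
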